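# TWO-POINT BOUNDS FOR CONVEX FUNCTIONS WITH CONVEX–CONCAVE DERIVATIVE: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

*Keywords:* moment problem, two-point support, Jensen's inequality, stochastic programming.

*Abbreviated title:* A direct proof of two-point bounds.

*Mathematics Subject Classification:* 90C15, 60E15.

*Abstract:* Let $f$ be a continuous convex function on a compact interval, with a derivative that is convex to the left of some point and concave to its right. Birge and Dulá showed that, for any feasible mean and variance, a distribution with at most two points of support maximizes the expectation of $f$. We prove this by replacing each feasible distribution with an explicit two-point distribution that is at least as good. The comparison rests on the Jensen and Cauchy–Schwarz inequalities and uses no duality. On an unbounded closed interval a maximizer need not exist, but two-point distributions still give the supremum, and one of them attains it whenever it is finite and attained.

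**1. Introduction.** An expected recourse cost must often be bounded from the range, mean and variance of a random variable alone. If the worst case has two points of support, the best such bound comes from a search in one variable. This paper concerns the sufficient condition for two-point support found by Birge and Dulá [1, Theorem 5.1].

Let $X\subset\mathbb R$ be a closed interval with endpoints $-\infty\le a<b\le\infty$. The problem is to find

$$U=\sup\{Ef(\xi)\ :\ \xi\in X \text{ a.s.},\ \ E\xi=\bar x,\ \ E\xi^2=x^{(2)}\}. \tag{1.1}$$

A random variable, or its distribution, is *feasible* if it meets these constraints. We assume that one exists. We also assume $\sigma^2=x^{(2)}-\bar x^2>0$, since otherwise the only feasible distribution is a point mass. The hypothesis on $f$ is the following.

**Condition (C).** *The function $f:X\to\mathbb R$ is continuous and convex. For some $c$ with $a\le c\le b$, the derivative $f'$ exists and is convex on $(a,c)$, and exists and is concave on $(c,b)$.*

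The condition allows a kink at $c$ and infinite slopes at the endpoints. Since $f$ has an affine minorant, the expectations in (1.1) are defined in $(-\infty,\infty]$.

The theorem of [1] states that, under (C), problem (1.1) has an optimal solution with at most two points of support. Two features of that statement need comment. First, continuity at finite endpoints is implicit there, and it cannot be dropped. Second, the conventions of [1] admit unbounded intervals, on which (1.1) may have no optimal solution at all. We give an example for each point. We prove the theorem in full for bounded $X$. For unbounded $X$ we prove that two-point distributions give the value $U$, and that one of them is optimal whenever $U$ is finite and attained.

Section 2 reviews earlier arguments and the sources of our tools. Section 3 contains the proof. Section 4 treats unbounded intervals, including the case of infinite $c$.

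**2. Background and earlier proofs.** Two special cases are classical. Scarf [9] treated a convex function with two linear pieces. When $f'$ is convex throughout a compact interval, or concave throughout, the result belongs to the Markov–Krein theory [3]. Timpanaro [10] derives the case of strictly convex $f'$ from supporting hyperplanes.

The proof in [1] first reduces to three support points by a form of Carathéodory's theorem. It then takes an optimal solution of the dual problem, a quadratic $q\ge f$, and studies the set where $q=f$. Four lemmas control the sign of $f'-q'$ near a contact point, count its sign changes, describe contact along an interval, and merge three support points into two. Popescu [8] develops the two-point support property for utility functions, again through supporting quadratics. Lam and Mottet [4, Lemma EC.2] quote the bounded case from [1] in their work on tail bounds.

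The argument below needs no dual solution, no preliminary reduction to finite support, and no analysis of contact points. Its two inequalities are familiar. The first is Jensen's inequality with weights proportional to a nonnegative random variable. Merhav [6, Section 2], for example, uses it to obtain two-moment bounds. We pair it with the standard fact that the slope of a chord from a fixed point inherits concavity from the derivative. The second is the Cauchy–Schwarz inequality, applied separately on the two sides of a point. With the mean as that point, it appears in Natarajan, Sim and Uichanco [7, proof of Proposition 2.1] and in [2, Appendix C.5].

The step we have not found elsewhere is the one that joins them. We hold fixed the second moments on the two sides of $c$, and raise the two first absolute moments by a common amount until they are those of a two-point distribution.

**3. Two-point support.** We begin with an estimate for one side of $c$.

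**Lemma 3.1.** *Let $J=[0,\beta]$ or $[0,\infty)$. Let $h$ be continuous and convex on $J$, with $h(0)=0$ and with a concave derivative on the interior of $J$. Let $Z$ take values in $J$, with $m=EZ>0$ and $s=EZ^2<\infty$. Then $v=s/m$ lies in $J$, and*

$$Eh(Z)\le \frac{s}{v^2}\,h(v). \tag{3.1}$$

*If $h\ge0$, then (3.1) holds for every $v$ with $0<v\le s/m$.*

*Proof:* The function

$$g(z)=\frac{h(z)}{z}=\int_0^1h'(\lambda z)\,d\lambda,\qquad z\in J\setminus\{0\},$$

is an average of concave functions, so it is concave. Under the probability measure $(Z/m)\,dP$, the variable $Z$ is positive and has mean $s/m$. Hence $s/m\in J$, and Jensen's inequality gives

$$Eh(Z)=m\int_{\{Z>0\}} g(Z)\,\frac Zm\,dP\le m\,g(s/m).$$

This is (3.1) for $v=s/m$.

If $h\ge0$, then $g\ge0$, and concavity gives $g(v)\ge\frac{v-\epsilon}{w-\epsilon}\,g(w)$ for $0<\epsilon<v<w$ in $J$. Letting $\epsilon\downarrow0$ shows that $g(v)/v=h(v)/v^2$ is nonincreasing. Thus (3.1) remains true when $v$ is decreased. ■

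We now apply the lemma on both sides of $c$. The interval $X$ may be unbounded in the next statement.

**Theorem 3.1.** *Suppose (C) holds with $c$ finite. For every feasible $\xi$ there is a feasible $\eta$, taking two values $x_1\le c\le x_2$, such that $Ef(\xi)\le Ef(\eta)$. The distribution of $\eta$ depends only on $c$ and the distribution of $\xi$.*

*Proof:* Translate so that $c=0$ and $f(0)=0$. By (C), both $f(z)$ and $f(-z)$ have concave derivatives for $z>0$ in the interiors of their domains. Put $\xi_\pm=\max(\pm\xi,0)$, $m_\pm=E\xi_\pm$ and $s_\pm=E\xi_\pm^2$. The Cauchy–Schwarz inequality gives

$$m_\pm^2\le s_\pm\,P(\pm\xi>0). \tag{3.2}$$

If $\xi\ge0$ a.s., let $\eta=s_+/m_+$ with probability $m_+^2/s_+\le1$, and let $\eta=0$ otherwise. The two moments agree with those of $\xi$, and the first part of Lemma 3.1 gives the result. The case $\xi\le0$ is symmetric.

Otherwise $m_+,m_->0$, and $0$ is interior to $X$. Subtracting a supporting line at $0$ preserves (C) and changes all feasible expectations by the same constant. We may therefore assume $f\ge0$. Choose $t\ge0$ so that

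$$\frac{(m_++t)^2}{s_+}+\frac{(m_-+t)^2}{s_-}=1. \tag{3.3}$$

There is exactly one such $t$, because the left side is at most $1$ at $t=0$, by (3.2), and increases continuously to infinity. Call the two terms $p_+$ and $p_-$, and let

$$\eta=\pm v_\pm\ \text{ with probability } p_\pm,\qquad\text{where } v_\pm=\frac{s_\pm}{m_\pm+t}. \tag{3.4}$$

Then $p_\pm v_\pm=m_\pm+t$ and $p_\pm v_\pm^2=s_\pm$. Hence $E\eta=m_+-m_-=E\xi$ and $E\eta^2=s_++s_-=E\xi^2$. Since $0<v_\pm\le s_\pm/m_\pm$, Lemma 3.1, with $h(z)=f(\pm z)$ and $Z=\xi_\pm$, shows that $\pm v_\pm\in X$ and that

$$Ef(\xi)=Ef(\xi_+)+Ef(-\xi_-)\le p_+f(v_+)+p_-f(-v_-)=Ef(\eta).\qquad ■$$

The theorem of Birge and Dulá follows at once.

**Theorem 3.2.** *If $X$ is bounded and (C) holds, then (1.1) has an optimal solution supported on two points $x_1\le c\le x_2$.*

*Proof:* Consider the triples $(x_1,x_2,p)\in[a,c]\times[c,b]\times[0,1]$ for which masses $p$ at $x_1$ and $1-p$ at $x_2$ satisfy the two moment equations. They form a compact set, which is nonempty by Theorem 3.1. The continuous function $pf(x_1)+(1-p)f(x_2)$ attains a maximum on this set. By Theorem 3.1, no feasible $\xi$ has a larger value. ■

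The location of the support points identifies the solution in the classical cases. If $X$ is bounded and $f'$ is concave throughout, we take $c=a$, and the points must be $a$ and $\bar x+\sigma^2/(\bar x-a)$. If $f'$ is convex throughout, we take $c=b$, and they must be $\bar x-\sigma^2/(b-\bar x)$ and $b$.

To illustrate (3.4), let $\xi$ be uniform on $[-1,1]$ and let $c=0$. Then $m_\pm=1/4$ and $s_\pm=1/6$, so $\eta=\pm1/\sqrt3$ with equal probabilities. These are the Gaussian quadrature points. They therefore give an upper bound on $Ef(\xi)$ for every $f$ satisfying (C) with $c=0$.

Continuity at the endpoints is necessary in Theorem 3.2. On $X=[-1,1]$, let $f(\pm1)=1$ and $f=0$ elsewhere, and take $\bar x=0$ and $x^{(2)}=1/2$. This function meets every other part of (C). We have $f(x)\le x^2$, with equality only at $-1$, $0$ and $1$. The unique optimal distribution therefore has masses $1/4$, $1/2$, $1/4$ at these three points.

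**4. Unbounded intervals.** On an unbounded interval, (C) does not guarantee an optimal solution. For $r>0$, define

$$\eta_r=\begin{cases}\bar x-r&\text{with probability } \sigma^2/(\sigma^2+r^2),\\ \bar x+\sigma^2/r&\text{with probability } r^2/(\sigma^2+r^2).\end{cases} \tag{4.1}$$

This variable has mean $\bar x$ and variance $\sigma^2$. Now take $X=\mathbb R$ or $[-1,\infty)$, with $f(x)=\max(x,0)^2$, $c=0$, $\bar x=0$ and $x^{(2)}=1$. Every feasible $\xi$ is negative with positive probability, so $Ef(\xi)<1$. On the other hand, $Ef(\eta_r)=1/(1+r^2)\to1$ as $r\downarrow0$. Thus $U=1$ is not attained.

The next theorem shows that the lack of a finite maximum is the only way in which the two-point conclusion can fail.

**Theorem 4.1.** *Suppose (C) holds, where $a$, $b$ and $c$ may be infinite. Then $U$ is the supremum of $Ef(\eta)$ over feasible two-point distributions. If $U$ is finite and attained, then a two-point distribution attains it.*

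*Proof:* For finite $c$, both claims follow from Theorem 3.1. By reflection, it remains to treat $c=a=-\infty$. Then $f'$ is concave and nondecreasing on $(-\infty,b)$. Its right derivative is nonnegative and nonincreasing, so it tends to its supremum $2L\in[0,\infty]$ as $x\to-\infty$. Integrating twice gives $f(x)/x^2\to L$. Since $\bar x<b$, the variable $\eta_r$ is feasible for large $r$, and

$$Ef(\eta_r)\to f(\bar x)+L\sigma^2\qquad\text{as } r\to\infty. \tag{4.2}$$

If $L=\infty$, there is nothing more to prove. Otherwise $k(x)=f(x)-Lx^2$ is concave. Let $\ell\ge k$ be its tangent line at $\bar x$. Every feasible $\xi$ satisfies

$$Ef(\xi)=Ek(\xi)+Lx^{(2)}\le \ell(\bar x)+Lx^{(2)}=f(\bar x)+L\sigma^2. \tag{4.3}$$

Together with (4.2), this proves the first claim.

If $\xi$ attains $U$, equality holds in (4.3), so $\xi$ lies a.s. in the closed interval $I=\{x\in X:k(x)=\ell(x)\}$. On $I$, the function $f$ is a convex polynomial of degree at most two, so it satisfies (C) with $c=\bar x$. Theorem 3.1, applied on $I$, gives an optimal two-point distribution. ■

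For twice differentiable $f$, the bound (4.3) is also a case of an inequality of Liao and Berg [5, Theorem 1 and Lemma 1].

**5. Conclusions.** Under (C) with $c$ finite, solving at most one quadratic equation, (3.3), turns any feasible distribution into a feasible two-point distribution whose expected cost is no smaller. The same replacement serves all functions that satisfy (C) with the same $c$. On a bounded interval, this proves the theorem of Birge and Dulá and restricts their line search to pairs with $x_1\le c\le x_2$. On an unbounded interval, two-point distributions still give the best bound, although that bound may be reached only in the limit.
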